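# The Price of Noise Adaptivity in Nonconvex Dual Averaging Is Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth nonconvex problems, stochastic gradient descent (SGD) with AdaGrad step sizes reaches squared gradient norm $\tilde O(1/T+\sigma/\sqrt T)$ without knowing the noise level $\sigma$. Liu, Saad, Kotłowski and Orabona proved this rate for dual averaging with known $\sigma$, and asked for an adaptive counterpart. We show that none exists. Every deterministic, rotation-invariant rule with bounded nonincreasing step sizes loses a factor $\tilde\Omega(T^{1/20})$, even at its best iterate and even if it knows every parameter except $\sigma$. The bound is nearly tight, as we give a rule that loses only $\tilde O(T^{1/19})$. We also give a rule that knows no parameter and attains $O(\log T/\sqrt T)$ in probability, without bounded iterates or bounded gradients. This last rule develops an idea of Huang and Lee: the preconditioner of dual averaging must itself be kept free of fluctuations.

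## 1 Introduction

Dual averaging [14, 18] forms its iterate by multiplying the sum of all past gradients by the current step size. It underlies the primal-dual form of AdaGrad [6], MADGRAD [4], and the RAMDA method of Huang and Lee [8] for training structured neural networks. Its finite-time theory on nonconvex problems is recent. Liu et al. [11] showed that it matches SGD up to a logarithm when its step sizes are tuned to the smoothness constant and the noise level. Their bound for adaptive step sizes depends on the size of the iterates. They left open whether fully adaptive step sizes can give dual averaging iterate-independent guarantees parallel to those of SGD with AdaGrad.

Two difficulties are absent from SGD. (i) *Fluctuation*: a change of step size rescales the whole iterate, so randomness in the step size is multiplied by the distance travelled. (ii) *Late noise*: the noise may increase after the iterate has moved far away. Reducing the step size quickly then drags the iterate uphill, while reducing it slowly lets the noise raise the objective.

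In our parameter-free rule, we address the first difficulty with an idea of [8]. To identify active manifolds, Huang and Lee reduce the variance of the preconditioner as well as that of the gradient estimate. Up to a safeguard, their preconditioner is a deterministic schedule times the cube root of a dual average, and this average settles whenever the iterates converge. We impose the same structure on the *increments* of the preconditioner, and prove that the statistic settles with no assumption on the iterates. The second difficulty cannot be removed, and we determine its cost up to a factor $\tilde O(T^{1/380})$.

Our contributions are the following.

1. ***A negative answer for all step size rules in a broad class***: dual averaging pays $\tilde\Omega(T^{1/20})$ for not knowing $\sigma$, whereas SGD pays only logarithms.
2. ***A nearly matching rule***: the price is $\tilde O(T^{1/19})$. The best earlier bound we know is $O(T^{1/4})$, which follows from [7] with a constant step size.
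3. ***A parameter-free guarantee***: under the assumptions of [11], a cube-root rule attains $O(\log T/\sqrt T)$ in probability, with constants polynomial in the unknown parameters.

## 2 Related Work

**Dual Averaging for Nonconvex Problems.** Jelassi and Defazio [9] observed that dual averaging is SGD on a sequence of quadratically regularized objectives. Liu et al. [11], the closest work to ours, built their analysis on this identity. Our potential functions are normalized versions of theirs. The cube root comes from [4], and its variance reduction from [8], whose guarantees are asymptotic and conditional on convergence. In convex online learning with varying step sizes, dual averaging can succeed where mirror descent fails [15]. Our separation goes in the opposite direction.

**Adaptive Step Sizes.** For SGD, adaptation to noise is established in [1, 17] and related works. Untuned schedules can incur constants exponential in the smoothness parameter [19]. We borrow running maxima from AMSGrad [16] and the use of gradient differences from universal methods [10]. The term "price of adaptivity" follows Carmon and Hinder [3], who study convex problems.

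**Lower Bounds and Interpolation.** Drori and Shamir [5] proved lower bounds for SGD with step sizes that depend on inner products. From them we take this class of rules, the use of noise in fresh coordinates to raise the objective, and a final truncation by interpolation. In dual averaging, a smaller step size shrinks all past noise and undoes that effect. Our main task is to make the increase persist. We use the extension theorem of Azagra, Le Gruyer and Mudarra [2].

## 3 Problem Setting and Algorithm

Let $f$ be a function on a Euclidean space that is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. Let $W^0=0$ and $f(0)-\inf f\le\Delta$. At iteration $t$, an oracle returns an estimate $G^t$ of $g^t:=\nabla f(W^{t-1})$. With $\mathbb E_t$ denoting expectation given $G^1,\dots,G^{t-1}$, we assume
$$\mathbb E_tG^t=g^t,\qquad \mathbb E_t\|G^t-g^t\|^2\le\sigma^2+\rho\|g^t\|^2. \tag{1}$$
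Dual averaging with a scalar preconditioner $P_t$, or step size $\eta_t:=1/P_t$, sets
$$W^t:=-\frac1{P_t}\sum_{k=1}^tG^k,\quad\text{so that}\quad W^t-W^{t-1}=-\frac{G^t+(P_t-P_{t-1})W^{t-1}}{P_t}. \tag{2}$$

**Definition 1.** A rule is *admissible* if $1\le P_1\le P_2\le\cdots$ and each $P_t$ is a deterministic function of the horizon $T$ and the Gram matrix of $G^1,\dots,G^t$.

Such a rule may use all norms and inner products of past gradients and iterates. Monotonicity is the usual requirement on dual averaging [14].

**Definition 2.** Let $\mathcal C_\sigma$ consist of the instances with $L=\Delta=1$ and an unbiased oracle satisfying $\|G^t-g^t\|\le\sigma$ surely. The *price of noise adaptivity* is
$$\Pi_T:=\inf_{\text{admissible rules}}\ \sup_{\sigma\in[0,1]}\ \sup_{\mathcal C_\sigma}\ \frac{\mathbb E\min_{t\le T}\|g^t\|^2}{1/T+\sigma/\sqrt T}.$$

Our rules maintain a scale $S$ for the objective gap and a scale $R$ for $\|W\|^2$. By (2), increasing $P$ by $S/R$ produces a stochastic gradient step on $f/S+\|W\|^2/(2R)$. When $\inf f=0$, this potential can only decrease as $S$ and $R$ grow, so we keep them from fluctuating. The first rule takes $R=\sqrt t$.

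**Algorithm 1.** Run (2) with $P_0=0$ and
$$U_t:=\sum_{k=1}^t\|G^k\|,\qquad S_t:=\max\Big\{1,\ \max_{1\le k<t}\sqrt[3]{(U_k/k)^2}\Big\},\qquad P_t:=P_{t-1}+\frac{S_t}{\sqrt t}.$$

Huang and Lee average squared gradients and assume fourth moments. Squaring after averaging gives the same scaling and requires only (1).

## 4 Noise Tracker

The second rule is designed for $\mathcal C_\sigma$ with $\sigma$ unknown. Let $B_t$ be the smallest element of $\{1,2,4,\dots\}$ such that
$$\|G^k-G^{k-1}\|\le\|W^{k-1}-W^{k-2}\|+2B_t/\sqrt T\quad\text{for all }2\le k<t,$$
and put $\sigma_t:=B_t/\sqrt T$.

**Algorithm 2.** Let $K:=T^{1/19}$ and start from $(P,S,R)=(K,1,1)$. At iteration $t$, update the state as follows and then apply (2).

- If $B_t>B_{t-1}$ and $P\sqrt R\le KB_t$, *jump*: set $(P,S,R)\leftarrow(8KB_t,1,1)$.
- Otherwise, first set $S\leftarrow\max\{S,\sigma_t\sqrt{R/P}\}$ if $B_t>B_{t-1}$. Then:
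  - if $SP<KB_t$, *move*: set $P\leftarrow P+S/R$;
  - if $SP\ge KB_t$, *hold*: set $R\leftarrow R+S/P$.

A jump is taken when it would bring the iterate close to $W^0$. Otherwise, $P$ grows at a speed that balances the two effects of late noise. Both algorithms are admissible. In particular, they keep the center $W^0$ and give all gradients equal weight.

## 5 Analysis

We state the results here and prove them in the appendix. The first is the lower bound.

**Theorem 1.** *There is an absolute constant $C$ such that, for all sufficiently large $T$ and every admissible rule, some $\sigma\in[0,1]$ and some instance in $\mathcal C_\sigma$ surely satisfy*
$$\min_{t\le T}\|g^t\|^2\ge\frac{T^{1/20}}{\log^CT}\Big(\frac1T+\frac\sigma{\sqrt T}\Big).$$
*The dimension is $O(T\log T)$, and the law of the oracle's answer depends only on the query point.*

The same proof applies when $P_1\ge1$ is replaced by any fixed positive lower bound. It therefore covers the AdaGrad-Norm rule of [11] with any positive offset. In contrast, Theorem 1 of [1] bounds the corresponding ratio for SGD with AdaGrad-Norm by a power of $\log T$. By [11], the same holds for dual averaging when $\sigma$ is known.

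**Theorem 2.** *There is an absolute constant $C$ such that, for all sufficiently large $T$, all $\sigma\in[0,1]$ and all instances in $\mathcal C_\sigma$, Algorithm 2 satisfies*
$$\mathbb E\min_{t\le T}\|g^t\|^2\le CT^{1/19}\log^2T\,\Big(\frac1T+\frac\sigma{\sqrt T}\Big).$$
*Hence $T^{1/20-o(1)}\le\Pi_T\le T^{1/19+o(1)}$.*

If we give up faster rates at low noise, no parameter needs to be known.

**Theorem 3.** *Under (1), there is $C$, polynomial in $L,\Delta,\sigma,\rho$, such that Algorithm 1 satisfies $\mathbb E\sup_tS_t\le C$. Moreover, for every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^T\|g^t\|^2\le\frac{C\log(eT)}{\delta^3\sqrt T}.$$

For fixed $\sigma>0$, this matches the dependence on $T$ of the tuned bound in [11].

## 6 Conclusions

No admissible rule gives dual averaging the noise adaptivity of AdaGrad, although the rate $\tilde O(T^{-1/2})$ is available without tuning. The separation is asymptotic and uses high dimension and position-dependent noise. We have not determined the exact exponent in $[1/20,1/19]$. The lower bound does not cover randomized, coordinate-wise, unbounded or non-monotone step sizes.

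## References

[1] A. Attia, T. Koren. SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. arXiv:2302.08783.

[2] D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. arXiv:1706.02235.

[3] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.

[4] A. Defazio, S. Jelassi. Adaptivity without compromise: A momentumized, adaptive, dual averaged gradient method for stochastic optimization. arXiv:2101.11075.

[5] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. arXiv:1910.01845.

[6] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.

[7] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

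[8] Z.-S. Huang, C.-p. Lee. Regularized adaptive momentum dual averaging with an efficient inexact subproblem solver for training structured neural network. NeurIPS, 2024.

[9] S. Jelassi, A. Defazio. Dual averaging is surprisingly effective for deep learning optimization. arXiv:2010.10502.

[10] A. Kavis, K. Levy, F. Bach, V. Cevher. UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. NeurIPS, 2019.

[11] T. Liu, E. M. Saad, W. Kotłowski, F. Orabona. Dual averaging converges for nonconvex smooth stochastic optimization. arXiv:2505.21394.

[12] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] Y. Nesterov. Primal-dual subgradient methods for convex problems. Math. Program., 2009.

[15] F. Orabona, D. Pál. Scale-free online learning. Theoret. Comput. Sci., 2018.

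[16] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[17] R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. ICML, 2019.

[18] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. JMLR, 2010.

[19] J. Yang, X. Li, I. Fatkhullin, N. He. Two sides of one coin: The limits of untuned SGD and the power of adaptive methods. NeurIPS, 2023.

## Appendix A: Proofs

We use the descent lemma [13] and its consequence $\|\nabla f\|^2\le2L(f-\inf f)$ throughout.

### A.1 Extension Lemma

Call two triples $(x,v,g)$ and $(x',v',g')$ *$\lambda$-compatible* if, in at least one of their two orders,
$$\|g'-g\|\le\lambda\|x'-x\|,\qquad|v'-v-\langle g,x'-x\rangle|\le\lambda\|x'-x\|^2.$$

**Lemma 1.** *Given finitely many pairwise $\lambda$-compatible triples $(x_i,v_i,g_i)$, there is a $7\lambda$-smooth $H$ with $H(x_i)=v_i$, $\nabla H(x_i)=g_i$ and*
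$$\inf H\ge\min_i\{v_i-\|g_i\|^2/(14\lambda)\}.$$
*It is invariant under every orthogonal map that preserves the data.*

*Proof.* Let $\Lambda=7\lambda$. Theorem 3.4 of [2] states that if
$$v_j-v_i-\tfrac12\langle g_i+g_j,x_j-x_i\rangle\le\tfrac\Lambda4\|x_j-x_i\|^2-\tfrac1{4\Lambda}\|g_j-g_i\|^2\quad\text{for all }i,j,$$
then $H=\operatorname{conv}(\omega+\frac\Lambda2\|\cdot\|^2)-\frac\Lambda2\|\cdot\|^2$ is a $\Lambda$-smooth interpolant. Here conv is the convex envelope and
$$\omega(x)=\min_i\{v_i+\langle g_i,x-x_i\rangle+\tfrac\Lambda2\|x-x_i\|^2\}.$$
Compatibility bounds the left side of the hypothesis by $\frac32\lambda\|x_j-x_i\|^2$, and $\frac32\le\frac74-\frac1{28}$. The formula gives the invariance. It also gives $H\ge\inf\omega$, since $\inf\omega+\frac\Lambda2\|\cdot\|^2$ is convex. ∎

### A.2 Proof of Theorem 1

In this proof, $\lesssim$ hides absolute constants and fixed powers of $\log T$, and "compatible" means $\lambda$-compatible with $\lambda\lesssim1$. The symbols $c,C_0,C_1$ denote positive absolute constants.

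It suffices to construct an instance with $L,\Delta\le\lambda$, where $1\le\lambda\lesssim1$ does not depend on the rule. Indeed, running a rule on $f/\lambda$ is the same as running on $f$ an admissible rule whose preconditioners are $\lambda$ times larger. Set
$$K=T^{1/20},\qquad\varepsilon=K^{-13/2},\qquad N=\varepsilon^{-2},\qquad m=\lceil K^2\rceil.$$

We first build a function
$$F=\varphi(z)+\sum_MH_M(u_M),\qquad M\in\{2,4,\dots,2^J\},\quad J=\lceil\log_2(4/\varepsilon)\rceil.$$
Each block $u_M=(w,q,y)$ lies in $\mathbb R\times\mathbb R\times\mathbb R^T$. There is also a spare copy of $\mathbb R^T$ on which $F$ does not depend.

Let $\varphi(0)=0$. Let $\varphi'$ equal $-\varepsilon$ for $z\le2/\varepsilon$, equal $-\mu$ for $z\ge2/\varepsilon+1$, and be affine in between. The value $\mu\in(0,\varepsilon]$ is chosen later. Thus $\|\nabla F\|\ge\mu$ everywhere, and the blocks must compensate for the decrease of $\varphi$ along the run.

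If $s<t$ is the last index with $z_s\le2/\varepsilon+1$, then (2) and $\eta_t\le\eta_s$ give $z_t\le2/\varepsilon+2+\mu(t-s-1)\eta_t$. Hence
$$-\varphi(z_t)\le4+\mu^2(t-s-1)\eta_t. \tag{3}$$

**Step 1: a noiseless curved path.** Define
$$p_t=\log(1+\max\{t,m\}/N)\quad(t\ge2),\qquad p_1=-(m-1)p_2,$$
and let $Q_t=\sum_{k\le t}p_k$, $\kappa_t=Q_t/t$ and $\pi_t=p_{t+1}-p_t$. Feed the rule gradients $G^t$ with $z$-component $-\varepsilon$ and with $-\varepsilon(1,p_t,0)$ in every block. Each block of $W^t$ is then
$$\bar u_t=(\bar w_t,\bar q_t,0)=\varepsilon\eta_t(t,Q_t,0),\qquad \bar u_0=0.$$
Let $n-1$ be the first index $t\ge1$ with $\eta_t<1/K$ or $\varepsilon^2t\eta_t\ge1$. Then $n\le KN+2<T$. Assign to $\bar u_t$ the gradient and value
$$\bar g_t=-\varepsilon(1,p_{t+1},0),\qquad \bar H_t=\sum_{k=1}^t\langle\bar g_{k-1},\bar u_k-\bar u_{k-1}\rangle.$$

There are two branches.

- In the *noiseless branch*, $\eta_{n-1}<1/K$. We keep the triples with $t\le n-2$.
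- In the *noisy branch*, $\beta:=P_{n-1}\in[1,K]$. We keep the triples with $t\le n$, where $\bar u_n$ is an auxiliary point defined with step size $1/\beta$.

All retained points have $\bar w_t\le2/\varepsilon$, and their step sizes are nonincreasing and lie in $[1/K,1]$. We claim that the retained triples are compatible.

For the indices in use, $|p_t|,|\kappa_t|\lesssim1$. We have $\pi_1\in[m^2/(2N),m^2/N]$, $\pi_j=0$ for $2\le j<m$, and $0\le\pi_j\le1/(N+j)$ for $j\ge m$. Also,
$$\kappa_{t+1}-\kappa_t=\frac1{t(t+1)}\sum_{k\le t}(p_{t+1}-p_k)\ge\frac c{N+t}. \tag{4}$$
For $t\le4m$, this follows from the term $k=1$. For $t>4m$, each term with $k\le t/2$ is at least $t/(2(N+t+1))$.

For $s<t$, let $D=\|\bar u_t-\bar u_s\|$. Summation by parts gives
$$\|\bar g_t-\bar g_s\|=\varepsilon\sum_{j=s+1}^t\pi_j,\qquad \bar H_t-\bar H_s-\langle\bar g_s,\bar u_t-\bar u_s\rangle=-\varepsilon\sum_{j=s+1}^{t-1}\pi_j(\bar q_t-\bar q_j). \tag{5}$$

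If $s=0$, then $\varepsilon t\le KD$ and $|\bar q_j|\lesssim\varepsilon t$. The two expressions in (5) are then $\lesssim K^5D/N$ and $\lesssim K^6D^2/N$ in absolute value, as required.

If $s\ge1$, both expressions vanish unless $t\ge m$, so assume $t\ge m$. The distance from $\bar u_t$ to the line $q=\kappa_sw$ gives
$$\varepsilon t(\kappa_t-\kappa_s)\lesssim KD.$$
By (4), $\|\bar g_t-\bar g_s\|\lesssim\varepsilon(\kappa_t-\kappa_s)\lesssim KD/m$.

Only indices $j\ge m$ contribute to (5), and they satisfy $Q_j\ge Q_m=0$. Monotonicity of the step sizes bounds both $\bar q_t-\bar q_j$ and $\bar q_j-\bar q_s$ above by $\varepsilon(Q_t-Q_s)$. Using $p_t\lesssim t/(N+t)$ and (4), we get
$$|\bar q_t-\bar q_j|\le D+\varepsilon(t-s)p_t\lesssim D+\varepsilon t(\kappa_t-\kappa_s)\lesssim KD.$$
The remainder in (5) is therefore $\lesssim K^2D^2/m\le D^2$ in absolute value. This proves the claim. Taking $s=0$ in (5) and using $\|\bar u_j\|\lesssim1/\varepsilon$ also gives $|\bar H_t|\lesssim1$.

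In the noiseless branch, obtain every $H_M$ from Lemma 1, use exact gradients, and set $\mu^2=K/T$. For $t\ge n-1$, (3) gives $-\varphi(z_t)\le5$. For smaller $t$, we have $-\varphi(z_t)\le1$. This branch continues in Step 5.

**Step 2: turning on the noise.** In the noisy branch, set
$$d=\varepsilon n,\qquad \sigma=K^2\varepsilon\sqrt\beta,\qquad\mu^2=K\sigma/\sqrt T.$$
Since $d\ge\beta/\varepsilon$ and $1\le\beta\le K$, for large $T$ we have
$$\mu\le\varepsilon\le\frac\sigma{2\beta},\qquad\sigma^2T\le d^2,\qquad\mu^2T\le d,\qquad\frac{\mu^2}{\sigma^2}\le\frac1{4\beta},\qquad\frac{\mu^4T}{\sigma^2}=K^2. \tag{6}$$
Moreover, $n>N$ and $\kappa_m=0$. Thus (4) gives $\kappa_n\ge c$, and so $\bar q_n\ge c/\varepsilon$.

Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Define the ramp
$$r_M(q)=\min\{M,K^2\}\,\chi(q/\bar q_n).$$
It satisfies $|r_M'|\le a:=C_0K^2\varepsilon$ and $|r_M''|\le1$.

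For $t\ge n$, the oracle adds $\xi_t\sigma e_t$ to $G^t$ in each of the $J+1$ copies of $\mathbb R^T$, where the $\xi_t$ are independent uniform signs. We define the blocks along the run in which all signs are positive.

Call block $M$ *active* at time $t\ge n$ if $w_t:=\eta_td\ge M/2$. While it is active, assign to its current point $u_t=(w_t,q_t,y_t)$ the gradient $(0,r_M'(q_t),0)$ and the value
$$\bar H_n+\min\{h_t,M\}+r_M(q_t),\qquad h_t:=C_1\sigma^2\sum_{k=n}^t\eta_k^2. \tag{7}$$
Assign the same data to all coordinate sign changes of $y_t$.

When the block first becomes inactive, or the run ends, define $H_M$ by applying Lemma 1 to these data and those of Step 1. From then on, answer with $\nabla H_M$ in that block. An inactive block never becomes active again, so the construction is not circular.

Each $H_M$ is even in every coordinate of $y$. By induction, the run with any other signs is an orthogonal reflection of this run, with the same Gram matrices and step sizes.

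The oracle depends only on the query point. For $t\ge n$, the support of the spare block of $W^t$ identifies $t$. The point $W^{n-1}$ is the only query with zero spare block and $z\ge1/\varepsilon$.

**Step 3: compatibility of the new data.** In an active block,
$$q_t=\eta_t\Big(\beta\bar q_n+\sum_{k=n}^{t-1}|r_M'(q_k)|\Big),\qquad\kappa_nw_t\le q_t\le\bar q_n. \tag{8}$$
The upper bound follows by induction from $q_t\le q_{t-1}+|r_M'(q_{t-1})|$ and from $|r_M'(q)|\le\bar q_n-q$ for $q\le \bar q_n$.

Consider two new points with indices $s\le t$ and arbitrary signs. Their distance satisfies $D^2\ge d^2(\eta_s-\eta_t)^2+\sigma^2(t-s)\eta_t^2$. By (6),
$$h_t-h_s\le C_1\sigma^2(t-s)\eta_s^2\le2C_1D^2. \tag{9}$$
Since $r_M$ is $1$-smooth, the two triples are compatible. The same calculation with $s=n-1$ gives $h_t\le2C_1\|u_t-\bar u_n\|^2$.

Now compare $u_t$ with an old point $\bar u_s$. Let $D$ be their distance and $\alpha=1-s/n$. The distance to the line $q=\kappa_sw$, together with (4) and (8), gives $D\gtrsim\alpha w_t$. This bound is immediate when $s=0$. The first coordinate gives $D\ge(1-\alpha)\bar w_n-w_t$.

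*Case $w_t\ge\bar w_n/2$.* The two bounds imply $\bar w_n-w_t\lesssim D$. By (8), $0\le\bar q_n-q_t\lesssim D$. By (6), $\varepsilon\le\|y_t\|\le D$. Both points are thus within distance $\lesssim D$ of $\bar u_n$, and both gradients have norm $\lesssim D$. By Step 1, the bound on $h_t$, and $r_M(\bar q_n)=r_M'(\bar q_n)=0$, both values are within $\lesssim D^2$ of $\bar H_n$.

*Case $w_t<\bar w_n/2$.* Use the first bound if $\alpha\ge1/4$ and the second otherwise. This gives $D\gtrsim w_t\ge M/2\ge1$. Both values have magnitude $\lesssim M$, and both gradients have norm $\lesssim1$.

Compatibility follows in both cases.

**Step 4: the blocks compensate for $\varphi$.** Fix $n\le t<T$ and let $\ell_t=\mu^2(t-n)\eta_t$. By (3) and $z_{n-1}\le2/\varepsilon$, we have $-\varphi(z_t)\le4+\ell_t$. By (6), $\ell_t\le w_t$.

If $w_t<1$, no compensation is needed. Otherwise choose $M$ with $w_t<M\le2w_t$. This block is active, and we claim
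$$\min\{h_t,M\}+r_M(q_t)\ge\ell_t. \tag{10}$$

If $\eta_t\ge\mu^2/\sigma^2$, then $h_t\ge\sigma^2(t-n)\eta_t^2\ge\ell_t$ for $C_1\ge1$, which proves (10).

Otherwise, (6) gives $\ell_t\le K^2$ and $\eta_t\le1/(4\beta)$. Let $t_1\in[n,t]$ be the first index with $\eta_{t_1}\le1/(4\beta)$.

- Suppose $a(t_1-n)\le\beta\bar q_n$. Then (8) gives $q_{t_1}\le\bar q_n/2$. The ramp is flat there, so $q$ is nonincreasing up to time $t$. Hence $r_M(q_t)=\min\{M,K^2\}\ge\ell_t$.
- Suppose $a(t_1-n)>\beta\bar q_n$. For a sufficiently large absolute constant $C_1$,
$$h_t\ge\frac{C_1\sigma^2}{16\beta^2}\cdot\frac{\beta\bar q_n}a=\frac{C_1\varepsilon\bar q_n}{16C_0}K^2\ge K^2\ge\ell_t.$$

This proves (10).

**Step 5: truncation.** In either branch, $F$ and all $H_M$ are $\lambda_1$-smooth for some $1\le\lambda_1\lesssim1$. Also $F(0)=0$, and Lemma 1 gives $-\inf H_M\lesssim1$.

Every block satisfies $H_M-\|\nabla H_M\|^2/(14\lambda_1)\ge\inf H_M$. For the block selected in Step 4, use instead (7), (10) and $|r_M'|\le1$. Summing over the blocks, every possible query $W$ satisfies
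$$-F(W)+\|\nabla F(W)\|^2/(14\lambda_1)\lesssim1.$$

There are finitely many possible queries. Apply Lemma 1 to the values and gradients of $F$ at these points. The resulting $f$ has $L,\Delta\lesssim1$ and produces the same runs, so $\|g^t\|^2\ge\mu^2$ for all $t\le T$.

In the noiseless branch, $\mu^2=K/T$. In the noisy branch, $\mu^2=K\sigma/\sqrt T$ with $\sigma\ge T^{-1/2}$, and the noise has norm at most $\sigma\sqrt{J+1}\le1$. Rescaling as at the start of the proof gives the theorem. ∎

### A.3 Proof of Theorem 2

Normalize $\inf f=0$, and take $T$ large enough that $K\ge8$. Let $B$ be the smallest element of $\{1,2,4,\dots\}$ that is at least $\sigma\sqrt T$. Then $B_t\le B\le2\sqrt T$, so there are $O(\log T)$ jumps. Write $(P_t,S_t,R_t)$ for the state after update $t$, and put
$$\epsilon=\frac{KB}T,\qquad\theta_t=\sum_{\text{holds }k\le t}\frac1{S_kP_k},\qquad\theta^*=\frac1{16\epsilon\log T}\ge1.$$
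Let $\tau$ be the first index with $\theta_\tau\ge\theta^*$. Since $S$ is nondecreasing between jumps,
$$R_t\le1+S_t^2\theta_t\le2S_t^2\theta^*\le S_t^2/\epsilon\qquad(t<\tau). \tag{11}$$

**Step 1: invariants.** We show by induction that, for $t\le\tau$,
$$S_t\le\max\{1,K^2\sqrt{B_t/B}\},\qquad S_tP_t\le8KB_t,\qquad S_t\le R_t, \tag{12}$$
and that, for $t<\tau$,
$$R_t\le\max\{1/\epsilon,\ K^4TP_t/B^2\}. \tag{13}$$
These hold initially and after a jump.

Suppose $B_t$ increases without a jump, and let $(P,S,R)$ be the previous state. The first bound in (12) follows once we show
$$\sigma_t^2R/P\le K^4B_t/B. \tag{14}$$
This is immediate if $R\le K^4TP/B^2$. Otherwise, $R\le1/\epsilon$ by (13). As no jump occurs, $(B_t/P)^2\le R/K^2\le T/(K^3B)$. Also $B_t/P\le B/K$. Multiplying these bounds gives
$$(B_t/P)^3\le T/K^4=K^{15}.$$
Hence $\sigma_t^2R/P\le B_t^2/(KBP)\le K^4B_t/B$, which is (14).

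By (11) and (12), $RP\le8K^2T$. The candidate value $\sigma_t\sqrt{R/P}$ for $S$ therefore has product with $P$ at most $\sqrt8KB_t$. It is also at most $\sqrt R\le R$. So raising $S$ preserves (12).

A move increases $P$ by at most $1$ and leaves $SP\le2KB_t$. It thus preserves (12) and (13).

A hold preserves (12) and satisfies $P_t\ge KB_t/S_t$. If $S_t=1$, then (11) gives (13). Otherwise (11) and (12) give
$$\frac{R_tB^2}{TP_t}\le\frac{S_t^3B}{K^2B_t}\le K^4.$$

**Step 2: $\tau\le T$.** By (11), a move at time $t\le\tau$ satisfies
$$1\ge\frac{P_t-P_{t-1}}{P_{t-1}}\ge\frac1{2\theta^*S_tP_{t-1}}\ge\frac1{2\theta^*KB}=\frac{8\log T}T.$$
These ratios sum to at most $2\log(8B)\le2\log T$. So there are at most $T/4$ moves. For large $T$, there are also at most $T/4$ jumps. Each hold adds at least $1/(8\epsilon T)$ to $\theta$, so $T/2$ holds suffice to reach $\theta^*$.

**Step 3: descent.** Define
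$$\Psi_t=\frac{f(W^t)}{S_t}+\frac{\|W^t\|^2}{2R_t},\qquad D^t=W^t-W^{t-1},\qquad s_t^2=\mathbb E_t\|G^t-g^t\|^2.$$
The state at time $t$ is determined before $G^t$ is drawn.

At a jump, $\|G^t\|\le3+\|W^{t-1}\|$ and (2) give $\|W^t\|^2\le\|W^{t-1}\|^2/(8R_{t-1})+1$. Since $f(W)\le2+\|W\|^2$, we obtain $\Psi_t\le\Psi_{t-1}+4$.

At any other step, let $h^t=g^t+(P_t-P_{t-1})W^{t-1}$. Raising $S$ does not increase the potential. A move is a stochastic gradient step on the $2$-smooth function $f+S_t\|\cdot\|^2/(2R_t)$, whose gradient at $W^{t-1}$ is $h^t$. For a hold, $h^t=g^t$, and Cauchy–Schwarz gives
$$\frac{\|W^{t-1}-g^t/P_t\|^2}{R_{t-1}+S_t/P_t}\le\frac{\|W^{t-1}\|^2}{R_{t-1}}+\frac{\|g^t\|^2}{S_tP_t}.$$
In both cases, the descent lemma and $S_t\le R_t$ yield
$$\mathbb E_t\Psi_t\le\Psi_{t-1}-\frac{\|h^t\|^2}{2S_tP_t}+\frac{\mathbb E_t\|D^t\|^2}{S_t}.$$
Since $\mathbb E_t\|D^t\|^2=(\|h^t\|^2+s_t^2)/P_t^2$ and $P_t\ge8$, it follows that
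$$\mathbb E_t\Big[\Psi_t+\frac{\|D^t\|^2}{S_t}\Big]\le\Psi_{t-1}-\frac{\|h^t\|^2}{4S_tP_t}+\frac{2s_t^2}{S_tP_t^2}. \tag{15}$$

**Step 4: the noise.** At $t=1$ and directly after a jump, use $s_t^2\le1$. At the remaining steps, the conditional mean minimizes squared error, so
$$s_t^2\le\mathbb E_t\|G^t-G^{t-1}\|^2\le2\|D^{t-1}\|^2+8\sigma_t^2+8\mathbb E_t[\sigma_{t+1}^2-\sigma_t^2].$$
In (15), the first term is absorbed by $\|D^{t-1}\|^2/S_{t-1}$ from the preceding step. The last term contributes $O(1)$ in total, by telescoping.

It remains to sum $\sigma_t^2/(S_tP_t^2)$. At a hold, $P_t\ge KB_t/S_t\ge B_t/K$, so $\sigma_t^2/P_t\le\epsilon$. The holds thus contribute at most $\epsilon\theta_\tau=O(1)$.

A move occurs only when $B_t$ increases or directly after another move. As $R$ is constant during moves, every move satisfies $S_t^2\ge\sigma_t^2R_t/P_t$. It contributes at most $(P_t-P_{t-1})/P_t$, and these terms sum to $O(\log T)$.

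The event $\{t\le\tau\}$ is determined before $G^t$ is drawn. Summing over $t\le\tau$ therefore gives
$$\theta^*\,\mathbb E\min_{t\le T}\|g^t\|^2\le\mathbb E\sum_{\text{holds }t\le\tau}\frac{\|g^t\|^2}{S_tP_t}=O(\log T).$$
The theorem follows from $\epsilon\le2K(1/T+\sigma/\sqrt T)$. ∎

### A.4 Proof of Theorem 3

Normalize $\inf f=0$. Here $C$ denotes changing quantities bounded by polynomials in $L,\Delta,\sigma,\rho$. Let
$$\gamma_t=\frac{S_t}{\sqrt t},\qquad F_t=f+\frac{\gamma_t}2\|\cdot\|^2,\qquad h^t=\nabla F_t(W^{t-1}),\qquad b=\max\{2,4L(1+\rho)\}.$$
Note that $\sqrt t\le P_t\le2S_t\sqrt t$ and $\gamma_t\le P_t$.

**Step 1: the initial iterations.** Let $\tau$ be the last index with $P_\tau<b$. Then $1\le\tau<b^2$, and $\{t\le\tau\}$ is determined before $G^t$ is drawn. On this event $S_t<b^2$, so
$$\|W^{t-1}\|\le U_{t-1}\le tS_t^{3/2}\le b^5,\qquad\|W^t\|\le b^5+\|G^t\|.$$
We have $\|\nabla f(W)\|\le\sqrt{2L\Delta}+L\|W\|$ and $f(W)\le2\Delta+L\|W\|^2$. Together with (1), these give
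$$\mathbb E\sum_{t=0}^\tau\big(\|W^t\|^2+f(W^t)+\|g^{t+1}\|^2\big)\le C. \tag{16}$$

**Step 2: descent.** By (1), (2) and the descent lemma,
$$\mathbb E_tF_t(W^t)\le F_t(W^{t-1})-\frac{\|h^t\|^2}{P_t}+\frac{L+\gamma_t}{2P_t^2}\big(\|h^t\|^2+\rho\|g^t\|^2+\sigma^2\big).$$
The bounds $\|g^t\|^2\le2\|h^t\|^2+2\gamma_t^2\|W^{t-1}\|^2$ and $\|g^t\|^2\le2Lf(W^{t-1})$ imply
$$(L+\gamma_t)\|g^t\|^2\le2L\|h^t\|^2+4L\gamma_tF_t(W^{t-1}).$$
Thus, for $t>\tau$,
$$\mathbb E_tF_t(W^t)\le\Big(1+\frac{b\gamma_t}{2P_t^2}\Big)F_t(W^{t-1})-\frac{\|h^t\|^2}{4P_t}+\frac{(L+\gamma_t)\sigma^2}{2P_t^2}. \tag{17}$$

Put $\omega_t=1+b/P_t$ and $\Psi_t=\omega_tF_{t+1}(W^t)/S_{t+1}$. For $t>\tau$, we have $\omega_t\le2$ and $\omega_t(1+b\gamma_t/(2P_t^2))\le\omega_{t-1}$. Since $S_t$ is nondecreasing,
$$\frac{F_t(W)}{S_t}\ge\frac{F_{t+1}(W)}{S_{t+1}}+\frac{\|W\|^2}{4(t+1)^{3/2}}.$$
Multiplying (17) by $\omega_t/S_t$ now gives
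$$\mathbb E_t\Big[\Psi_t+\frac{\|W^t\|^2}{4(t+1)^{3/2}}\Big]\le\Psi_{t-1}-\frac{\|h^t\|^2}{8S_t^2\sqrt t}+\frac{(L+1)\sigma^2}t.$$

Define
$$a_t:=\frac{\|g^t\|^2}{S_t^2\sqrt t}\le\frac{2\|h^t\|^2}{S_t^2\sqrt t}+\frac{2\|W^{t-1}\|^2}{t^{3/2}}.$$
Sum the preceding descent inequality over $\tau<t\le T$, and use (16) for $\Psi_\tau$ and for the terms $a_t$ with $t\le\tau+1$. This gives the first bound below. The second follows from the first by summing over dyadic intervals:
$$\mathbb E\sum_{t\le T}a_t\le C\log(eT),\qquad\mathbb E\sum_{t\ge1}\frac{a_t}{\sqrt t}\le C. \tag{18}$$

**Step 3: the statistic settles.** Let $\zeta_t=\|G^t\|/\sqrt{\sigma^2+(1+\rho)\|g^t\|^2}$, with $0/0=0$, so that $\mathbb E_t\zeta_t^2\le1$. Define
$$Z=\sup_k\frac1k\sum_{t\le k}\zeta_t,\qquad Y=(1+\rho)\sum_{t\ge1}\frac{\zeta_t^2a_t}{\sqrt t}.$$
By (18), $\mathbb EY\le C$. Summation by parts gives
$$Z\le1+2\sup_k\Big|\sum_{t\le k}\frac{\zeta_t-\mathbb E_t\zeta_t}t\Big|,$$
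so Doob's $L^2$ maximal inequality [12] yields $\mathbb EZ^2=O(1)$.

Cauchy–Schwarz gives $U_k/k\le\sigma Z+S_k\sqrt Y$. By the definition of $S_t$,
$$S_t^{3/2}\le1+\sigma Z+S_t\sqrt Y.$$
The cube root makes the exponent on the left exceed one. Dividing by $S_t\ge1$ gives $S_t\le(1+\sigma Z+\sqrt Y)^2$, and hence $\mathbb E\sup_tS_t\le C$.

Finally,
$$\frac1T\sum_{t\le T}\|g^t\|^2\le\frac{(\sup_tS_t)^2}{\sqrt T}\sum_{t\le T}a_t.$$
Applying Markov's inequality to $\sup_tS_t$ and to $\sum_{t\le T}a_t$, each with failure probability $\delta/2$, completes the proof. ∎
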